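# SHARP CONDITION NUMBER BOUNDS FOR H-MATRIX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chen–Xiang perturbation constant $\beta(M)$ of the linear complementarity problem (LCP) equals $\|M^{-1}\|$ when $M$ is an M-matrix. For H-matrices with positive diagonals, their bound uses the comparison matrix instead. We determine the price of using $M$ itself. Over such matrices of order $n$ with spectral condition number at most a fixed $\kappa>1$, the supremum of $\beta_2(M)/\|M^{-1}\|_2$ has exact order $\tau(\kappa)^{n/2}$, where $\tau(\kappa)>1$ is a quotient of two theta series. For all large even $n$, our upper and lower bounds differ by a factor less than six. If $\ln\kappa=a/\ln n$, the supremum stays bounded exactly when $a<\pi^2/4$.

**Key words.** Linear complementarity problems, H-matrix, condition number, perturbation bounds, conformal mapping

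**AMS subject classifications.** 90C33, 65F35, 15A60

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(M,q)$ asks for a vector $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.$$

When $M$ is a P-matrix, that is, when every principal minor is positive, there is exactly one solution $x(M,q)$. To measure its sensitivity, Chen and Xiang [1] introduced

$$\beta_p(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}D\|_p,\qquad D=\operatorname{diag}(d).$$

Let $\mathcal H_n$ be the set of real H-matrices of order $n$ with positive diagonals. These are the matrices with positive diagonals whose comparison matrix $\tilde M$, obtained by replacing each off-diagonal entry $M_{ij}$ by $-|M_{ij}|$, is a nonsingular M-matrix. They are all P-matrices.

**LEMMA 1.1.** [1] *Let $M$ be a P-matrix.*

(i) *The map $q\mapsto x(M,q)$ is Lipschitz in $\|\cdot\|_p$ with constant $\beta_p(M)$.*

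(ii) *If $(-q)_+\ne0$, $\|\Delta M\|_p\le\epsilon\|M\|_p$, $\|\Delta q\|_p\le\epsilon\|(-q)_+\|_p$ and $\eta=\epsilon\beta_p(M)\|M\|_p<1$, then the relative change of the solution is at most $2\eta/(1-\eta)$.*

(iii) *$\beta_p(M)=\|M^{-1}\|_p$ if $M$ is an M-matrix, or if $p=2$ and $M$ is symmetric positive definite.*

(iv) *$\beta_p(M)\le\|\tilde M^{-1}\|_p$ if $M\in\mathcal H_n$.*

In case (iii), the sensitivity of the LCP is governed by $\kappa_p(M)=\|M\|_p\|M^{-1}\|_p$, as for a linear system. We ask how far (iv) can be improved in the same direction. The quantity to be found is

$$\Gamma_p(n,\kappa)=\sup\left\{\frac{\beta_p(M)}{\|M^{-1}\|_p}\ :\ M\in\mathcal H_n,\ \kappa_p(M)\le\kappa\right\}.$$

It is not obvious that this is finite. The matrix $\begin{pmatrix}1&-c\\c&1\end{pmatrix}$ has $\kappa_2=1$ and $\beta_2=1$. Letting $c\uparrow1$ shows that (iv) gives no finite bound on $\Gamma_2$. Letting $c\to\infty$ shows that the corresponding supremum over positive definite matrices is infinite.

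Work following [1] includes other error bounds for H-matrices [5], extensions to vertical problems [12], and the exact computation and complexity of related constants [4, 13]. It is also classical that $\|\tilde M^{-1}\|$ can greatly exceed $\|M^{-1}\|$ for triangular $M$ [6], but this gives no lower bound on $\beta(M)$. To our knowledge, the growth of $\Gamma_p$ has not been determined before.

For $\kappa>1$, put

$$\tau(\kappa)=\frac{\sum_{j\in\mathbb Z,\ j\text{ even}}\kappa^{-j^2}}{\sum_{j\in\mathbb Z,\ j\text{ odd}}\kappa^{-j^2}}.\tag{1.1}$$

In this paper we prove that, for all $n\ge2$ and $\kappa>1$,

$$\frac{\sqrt2}{\kappa-1}\sqrt{\tau(\kappa)^{2\lfloor n/2\rfloor}-1}\ \le\ \Gamma_2(n,\kappa)\ \le\ \frac{2+2\sqrt2}{\kappa-1}\left(\tau(\kappa)^{\lceil n/2\rceil}+1\right).\tag{1.2}$$

If $n$ is even and $\tau(\kappa)^{n/2}\ge2$, the two sides differ by a factor less than six. Since $\tau(\kappa)>1$, the growth is exponential however close $\kappa$ is to one. For example, $\tau(2)\approx1.1207$ and $\Gamma_2(1000,2)>10^{24}$. We also obtain the following results.

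- For triangular matrices with positive diagonals, (1.2) holds with $(\tau+\tau^{-1})/2$ in place of $\tau$.
- If $\ln\kappa=a/\ln n$, then $\Gamma_2(n,\kappa)$ is bounded for $a<\pi^2/4$, has order $\ln n$ for $a=\pi^2/4$, and grows faster than any power of $n$ for $a>\pi^2/4$.
- In every $p$-norm the base of the growth is at most $\tau(\kappa)=\kappa/2+O(\kappa^{-3})$. For $\kappa>6$ it is at least $\kappa/2-2$.
- For $\|M\|_2=1$, the worst spectral condition number of the Newton systems for the LCP also has order $\tau(\kappa)^{n/2}$.

The proofs use several known ideas. Bounding an inverse by a Blaschke product that annihilates the matrix is standard; see [9]. Numerical ranges of involutions are described in [11]. The product of corresponding blocks of $M$ and $M^{-1}$ is the block relative gain of control theory, whose relation to conditioning is studied in [8]. The exponential growth of inverses of triangular Toeplitz matrices is analyzed in [10]. Our contribution is to connect the LCP to one ellipse, which gives the upper bound and also produces matrices attaining its order.

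**Notation.** Throughout, $1\le p\le\infty$, $\kappa>1$, $N=\{1,\dots,n\}$, $e=(1,\dots,1)^T$, and $\mathbb D$ is the open unit disk. If the diagonal part $\Lambda$ of $M$ is positive, let $\varrho(M)$ be the spectral radius of $\Lambda^{-1}|M-\Lambda|$. Then $M\in\mathcal H_n$ if and only if $\varrho(M)<1$. For $0\le\theta\le1$, put

$$\mathcal H_n(\theta)=\{M\in\mathcal H_n:\varrho(M)\le\theta\},$$

and define $\Gamma_p(n,\kappa,\theta)$ by restricting the supremum to this set. Thus $\theta=1$ gives all of $\mathcal H_n$, and $\theta=0$ gives its members that are triangular after a symmetric permutation.

## 2. An upper bound for the H-matrix LCP

We first express $\beta_p(M)$ through principal submatrices. The right side of the next formula appears in [2], and similar vertex arguments are used in [4, 13].

**LEMMA 2.1.** *For a P-matrix $M$,*
$$\beta_p(M)=\max_{\emptyset\ne J\subseteq N}\|(M_{JJ})^{-1}\|_p.$$

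*Proof.* Fix all components of $d$ except $d_i$. By Cramer's rule, the entries of $(I-D+DM)^{-1}D$ are quotients of affine functions of $d_i$, with the common positive denominator $\det(I-D+DM)$. The matrix is therefore a convex combination of its values at $d_i=0$ and $d_i=1$. Hence the maximum is attained when $d$ is the indicator of a set $J$. There the matrix is $(M_{JJ})^{-1}$, padded with zeros. □

In particular, $\beta_p(M)/\|M^{-1}\|_p$ is unchanged when $M$ is multiplied by a positive number.

Define two elliptical domains in the complex plane by

$$\Omega_\kappa=\left\{w:|w|+|w-1|<\tfrac12(\kappa+\kappa^{-1})\right\},$$

$$E_\kappa=\{s:|s-1|+|s+1|<\kappa^{1/2}+\kappa^{-1/2}\}.$$

Since $(|s-1|+|s+1|)^2=2+2|s^2|+2|s^2-1|$, we have $s\in E_\kappa$ if and only if $s^2\in\Omega_\kappa$.

Let $\phi_\kappa:\Omega_\kappa\to\mathbb D$ be the conformal map with $\phi_\kappa(0)=0$ and $\phi_\kappa'(0)>0$. It commutes with conjugation and is increasing on the real axis. Put

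$$w_\theta=\frac1{1+\theta^2},\qquad \tau_\theta(\kappa)=\frac1{\phi_\kappa(w_\theta)}>1.$$

By Carathéodory's kernel theorem, $\tau_\theta(\kappa)$ is continuous in $(\kappa,\theta)$.

**LEMMA 2.2.**

(i) *If $w\in\Omega_\kappa$ and $\operatorname{Re}w\ge w_\theta$, then $|\phi_\kappa(w)|\ge1/\tau_\theta(\kappa)$.*

(ii) *$\tau_1=\tau$ and $\tau_0=(\tau+\tau^{-1})/2$, where $\tau$ is given by (1.1).*

*Proof.* (i) By Study's theorem, a conformal map of $\mathbb D$ onto a convex domain sends every smaller concentric disk onto a convex set. Thus $\{w:|\phi_\kappa(w)|<1/\tau_\theta(\kappa)\}$ is convex. It is symmetric about the real axis and contains $0$, but it does not contain $w_\theta$. So it contains no point with real part at least $w_\theta$.

(ii) We use Schwarz's formula [7, Chap. VI]. The ellipse with foci $\pm1$ and sum of semiaxes $\kappa$ is mapped conformally onto $\mathbb D$ by

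$$z\mapsto\sqrt k\,\operatorname{sn}\big((2\mathbf K/\pi)\arcsin z;\,k\big),$$

where $k$ is the elliptic modulus with nome $\kappa^{-4}$ and $\mathbf K$ is the quarter period. Jacobi's formula $\sqrt k=\vartheta_2/\vartheta_3$ gives $\sqrt k=1/\tau(\kappa)$.

Substituting $z=2w-1$, we obtain a conformal map $\psi:\Omega_\kappa\to\mathbb D$ that sends $0,\frac12,1$ to $-\sqrt k,0,\sqrt k$. Hence $\phi_\kappa=(\psi+\sqrt k)/(1+\sqrt k\,\psi)$. Evaluation at $\frac12$ and $1$ proves (ii). □

The H-matrix assumption enters through the following lemma.

**LEMMA 2.3.** *Let $M\in\mathcal H_n(\theta)$, $\emptyset\ne J\subseteq N$ and $W=(M^{-1})_{JJ}M_{JJ}$. Every eigenvalue of $W$ has real part at least $w_\theta$, and the minimal polynomial of $W$ has degree at most $\lceil n/2\rceil$.*

*Proof.* If $J=N$, then $W=I$. Otherwise put $\bar J=N\setminus J$. The Schur complement formula gives

$$W=(I-C)^{-1},\qquad C=(M_{JJ})^{-1}M_{J\bar J}(M_{\bar J\bar J})^{-1}M_{\bar JJ}.$$

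Since $W-I=CW$ has rank at most $n-|J|$, the minimal polynomial has degree at most $\min(|J|,n-|J|+1)\le\lceil n/2\rceil$.

Let $P=\Lambda^{-1}|M-\Lambda|$ and $\varrho(M)<\gamma<1$. The vector $v=(\gamma I-P)^{-1}e$ is positive and satisfies $Pv\le\gamma v$. Replacing $M$ by $\operatorname{diag}(v)^{-1}\Lambda^{-1}M\operatorname{diag}(v)$ changes $C$ by a similarity. To bound the eigenvalues of $C$, we may therefore assume $\|I-M\|_\infty\le\gamma$.

Then $M_{JJ}x=M_{J\bar J}y$ implies $\|x\|_\infty\le\gamma\max(\|x\|_\infty,\|y\|_\infty)$, and so $\|x\|_\infty\le\gamma\|y\|_\infty$. The same holds with $J$ and $\bar J$ exchanged. Thus $\|C\|_\infty\le\gamma^2$.

Letting $\gamma\downarrow\varrho(M)$, we see that each eigenvalue $\lambda$ of $C$ satisfies $|\lambda|\le\varrho(M)^2<1$. Consequently

$$\operatorname{Re}\frac1{1-\lambda}=\frac12+\frac{1-|\lambda|^2}{2|1-\lambda|^2}\ge\frac1{1+|\lambda|}\ge w_\theta.\qquad\square$$

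**LEMMA 2.4.** (Crouzeix and Palencia [3]) *If $h$ is holomorphic near the numerical range of a square matrix $Y$, then $\|h(Y)\|_2$ is at most $1+\sqrt2$ times the maximum of $|h|$ on that range.*

**LEMMA 2.5.** *Let $M\in\mathcal H_n(\theta)$ and $\kappa_p(M)\le\kappa<\kappa'$. There is a holomorphic function $f:E_{\kappa'}\to\mathbb D$, with $f(0)$ real and $f(0)\ge\tau_\theta(\kappa')^{-\lceil n/2\rceil}$, such that*

$$h(s)=\frac{1-f(s)/f(0)}s$$

*satisfies*

$$\frac{\beta_p(M)}{\|M^{-1}\|_p}\le\frac1{\sqrt\kappa}\,\frac{\sqrt{\kappa'}+\sqrt\kappa}{\sqrt{\kappa'}-\sqrt\kappa}\,\sup_{E_{\kappa'}}|h|.\tag{2.1}$$

*If $p=2$, then also*

$$\frac{\beta_2(M)}{\|M^{-1}\|_2}\le\frac{1+\sqrt2}{\sqrt\kappa}\,\max_{\overline{E_\kappa}}|h|.\tag{2.2}$$

*Proof.* Scale $M$ so that $\|M^{-1}\|_p=\sqrt\kappa$. Then $\|M\|_p\le\sqrt\kappa$. Choose $J$ attaining the maximum in Lemma 2.1, and set

$$G=\begin{pmatrix}0&M\\M^{-1}&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&M_{JJ}\\(M^{-1})_{JJ}&0\end{pmatrix}.$$

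We have $G^2=I$ and $\|G\|_p=\sqrt\kappa$. The matrix $Y$ is a nonsingular principal submatrix of $G$, and $\beta_p(M)\le\|Y^{-1}\|_p$.

Let $S$ be diagonal, with entries $1$ on the indices of $Y$ and $-1$ elsewhere. Put $V=GS$. Then $V^{-1}=SG$ and $\|V^{\pm1}\|_p=\sqrt\kappa$. After a permutation,

$$X=\tfrac12(V+V^{-1})=\tfrac12(GS+SG)$$

is block diagonal, with $Y$ as one block. The map $v\mapsto(v+v^{-1})/2$ sends the annulus $\kappa^{-1/2}\le|v|\le\kappa^{1/2}$ onto $\overline{E_\kappa}$. Hence the eigenvalues of $X$ and $Y$ lie in $\overline{E_\kappa}$.

The matrix $Y^2$ is block diagonal, and both blocks are similar to the matrix $W$ of Lemma 2.3. Therefore the roots $\omega_1,\dots,\omega_l$ of the minimal polynomial of $W$, listed with multiplicity, lie in $\overline{\Omega_\kappa}\subset\Omega_{\kappa'}$. Put $\alpha_j=\phi_{\kappa'}(\omega_j)$ and

$$f(s)=\zeta\prod_{j=1}^l\frac{\alpha_j-\phi_{\kappa'}(s^2)}{1-\overline{\alpha_j}\,\phi_{\kappa'}(s^2)},$$

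where $|\zeta|=1$ is chosen so that $f(0)=\prod_j|\alpha_j|$. Lemmas 2.2 and 2.3 give the required lower bound on $f(0)$. As a function of $s^2$, $f$ is divisible by the minimal polynomial of $Y^2$. Thus $f(Y)=0$, and so

$$h(Y)=Y^{-1}.$$

To prove (2.1), expand $h((v+v^{-1})/2)=\sum_{j\in\mathbb Z}c_jv^j$ in the annulus belonging to $\kappa'$. Cauchy's estimates give $|c_j|\le(\kappa')^{-|j|/2}\sup_{E_{\kappa'}}|h|$. Hence

$$\|h(Y)\|_p\le\|h(X)\|_p\le\sum_{j\in\mathbb Z}|c_j|\,\|V^j\|_p\le\sup_{E_{\kappa'}}|h|\sum_{j\in\mathbb Z}(\kappa/\kappa')^{|j|/2}.$$

Summing the series yields (2.1).

Now let $p=2$, and let $x\in\mathbb C^{2n}$ be a unit vector. The span of $x$ and $Gx$ is invariant under $G$. On this span, $G$ is either $\pm I$ or unitarily similar to $\begin{pmatrix}1&c\\0&-1\end{pmatrix}$.

In the latter case its singular values are $\sigma$ and $\sigma^{-1}$, with $1\le\sigma\le\sqrt\kappa$. By the elliptical range theorem, $x^*Gx$ lies in the closed ellipse with foci $\pm1$ and major axis $\sqrt{4+|c|^2}=\sigma+\sigma^{-1}$. Thus the numerical range of $G$, and hence that of $Y$, lies in $\overline{E_\kappa}$. Lemma 2.4 gives (2.2). □

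**THEOREM 2.6.** *For $\kappa>1$ and $0\le\theta\le1$,*

$$\Gamma_2(n,\kappa,\theta)\le\frac{2+2\sqrt2}{\kappa-1}\left(\tau_\theta(\kappa)^{\lceil n/2\rceil}+1\right).$$

*Moreover, for every $p$,*

$$\limsup_{n\to\infty}\Gamma_p(n,\kappa,\theta)^{2/n}\le\tau_\theta(\kappa).$$

*Proof.* On the boundary of $E_{\kappa'}$ we have $|s|\ge(\kappa'-1)/(2\sqrt{\kappa'})$. By the maximum principle, the function $h$ in Lemma 2.5 satisfies

$$\sup_{E_{\kappa'}}|h|\le\frac{2\sqrt{\kappa'}}{\kappa'-1}\left(1+\tau_\theta(\kappa')^{\lceil n/2\rceil}\right).$$

For the first assertion, insert this in (2.2) and let $\kappa'\downarrow\kappa$. For the second, insert it in (2.1), take the power $2/n$, let $n\to\infty$, and then let $\kappa'\downarrow\kappa$. □

## 3. A matching lower bound

In this section we use the conformal map onto $\Omega_\kappa$ to construct the matrices.

Let $F(z)=\sum_{j\ge0}F_jz^j$ be a matrix function, holomorphic in $\mathbb D$ and continuous on its closure. Write

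$$T_m(F)=\begin{pmatrix}F_0&&&\\F_1&F_0&&\\\vdots&\ddots&\ddots&\\F_{m-1}&\cdots&F_1&F_0\end{pmatrix}.$$

Multiplication of power series and Parseval's identity give, for two such functions $F$ and $\hat F$,

$$T_m(F)T_m(\hat F)=T_m(F\hat F),\qquad\|T_m(F)\|_2\le\max_{|z|=1}\|F(z)\|_2.\tag{3.1}$$

**THEOREM 3.1.** *For $n\ge2$, $\kappa>1$ and $0\le\theta\le1$,*

$$\Gamma_2(n,\kappa,\theta)\ge\frac{\sqrt2}{\kappa-1}\sqrt{\tau_\theta(\kappa)^{2\lfloor n/2\rfloor}-1}.$$

*Proof.* We may assume $\theta<1$, since the case $\theta=1$ then follows by letting $\theta\uparrow1$. We first take $n=2m$. Put $t=1/\tau_\theta(\kappa)$, $L=(\kappa+\kappa^{-1})/2$, and

$$\chi_1(z)=\frac{t+z}{1+tz},\qquad w(z)=\phi_\kappa^{-1}(\chi_1(z)).$$

The function $w$ maps $\mathbb D$ conformally onto $\Omega_\kappa$ and extends to a homeomorphism of the closures. It is increasing on $(-1,1)$, with $w(-t)=0$ and $w(0)=w_\theta$. Let $r\in[0,1)$ satisfy $w(r)=1$, and put $\chi_2(z)=(r-z)/(1-rz)$.

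The functions $w/\chi_1$ and $(1-w)/\chi_2$ are holomorphic in $\mathbb D$, have no zeros in its closure, and are positive on $(-1,1)$. Let $g_1$ and $g_2$ be their holomorphic square roots that are positive on $(-1,1)$. Define

$$F=\begin{pmatrix}\chi_1g_1&-\chi_2g_2\\g_2&g_1\end{pmatrix},\qquad M=T_m(F).$$

First we check that $M\in\mathcal H_n(\theta)$. The Taylor coefficients of $F$ are real, and $F(0)$ has positive diagonals. Since $M$ is block triangular,

$$\varrho(M)^2=\frac{r\,g_2(0)^2}{t\,g_1(0)^2}=\frac{1-w_\theta}{w_\theta}=\theta^2.$$

For $\theta=0$ we have $r=0$, and $M$ is lower triangular.

Next we bound the condition number. We have $\det F=w+(1-w)=1$. On the unit circle $|\chi_1|=|\chi_2|=1$, so the squared Frobenius norm of $F$ there is

$$2|w|+2|1-w|=\kappa+\kappa^{-1}.$$

Thus the singular values of $F$ on the circle are $\kappa^{1/2}$ and $\kappa^{-1/2}$. The function $F^{-1}$ is holomorphic in $\mathbb D$ and continuous on its closure, so (3.1) gives

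$$\|M\|_2\le\sqrt\kappa,\qquad\|M^{-1}\|_2=\|T_m(F^{-1})\|_2\le\sqrt\kappa.\tag{3.2}$$

It remains to find an ill-conditioned principal submatrix. The odd indices give $A=T_m(\chi_1g_1)$. Write

$$\chi_1(z)g_1(z)=\sum_{j\ge0}a_jz^j,\qquad\frac{g_1(z)}{1+tz}=\sum_{j\ge0}b_jz^j.$$

Then $a_j=tb_j+b_{j-1}$, with $b_{-1}=0$. By telescoping,

$$\sum_{j=0}^la_j(-t)^j=t(-t)^lb_l.$$

Let $u=(1,-t,\dots,(-t)^{m-1})^T$. The last identity shows that the components of $A^Tu$ are, up to sign, $t^mb_{m-1},\dots,t^mb_0$. By Parseval's identity,

$$\|A^Tu\|_2^2\le\frac{t^{2m}}{2\pi}\int_0^{2\pi}\frac{|w(e^{i\xi})|}{|1+te^{i\xi}|^2}\,d\xi.\tag{3.3}$$

On the boundary of $\Omega_\kappa$, squaring $|w-1|=L-|w|$ gives

$$|w|=\ell+\frac{\operatorname{Re}w}L,\qquad\ell=\frac{L^2-1}{2L}.$$

The right side is harmonic, and $(1-t^2)/|1+te^{i\xi}|^2$ is the Poisson kernel at $-t$. Since $w(-t)=0$, the right side of (3.3) equals $t^{2m}\ell/(1-t^2)$. Also $\|u\|_2^2=(1-t^{2m})/(1-t^2)$. Therefore

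$$\|A^{-1}\|_2^2\ge\frac{t^{-2m}-1}\ell.$$

Finally,

$$\kappa\ell=\frac{(\kappa-1)^2(\kappa+1)^2}{4(\kappa^2+1)}\le\frac{(\kappa-1)^2}2.$$

Together with Lemma 2.1 and (3.2), this proves the bound for $n=2m$. For $n=2m+1$, use $\operatorname{diag}(M,1)$, which still satisfies (3.2) and contains $A$. □

Theorems 2.6 and 3.1, with Lemma 2.2(ii), prove (1.2) and its triangular version. For large $\kappa$, a banded matrix gives nearly the same base in all $p$-norms.

**Example 3.1.** Let $\kappa>6$, $\sigma=2/(\kappa-4)$ and $0\le\theta<1$. Put $M=T_m(F)$, where

$$F(z)=\begin{pmatrix}\sigma+z&z-\theta^2\sigma\\1&1\end{pmatrix},\qquad F(z)^{-1}=\frac1{(1+\theta^2)\sigma}\begin{pmatrix}1&\theta^2\sigma-z\\-1&\sigma+z\end{pmatrix}.$$

Then $\varrho(M)=\theta$. Taking row and column sums and using $\|\cdot\|_p\le\|\cdot\|_1^{1/p}\|\cdot\|_\infty^{1-1/p}$, we find

$$\kappa_p(M)\le\frac{(2+\sigma)(2+2\sigma)}{(1+\theta^2)\sigma}=\frac{2(\kappa-1+\sigma)}{1+\theta^2}.$$

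Since $\sigma<1$, this is at most $\kappa$ for $\theta$ close to one. Moreover, $\|M^{-1}\|_p\le4/\sigma$. The same estimates hold for $\operatorname{diag}(M,1)$.

The inverse of the principal submatrix $T_m(\sigma+z)$ has an entry of modulus $\sigma^{-m}$. Hence, for every $p$,

$$\frac\kappa2-2\le\liminf_{n\to\infty}\Gamma_p(n,\kappa)^{2/n}\le\limsup_{n\to\infty}\Gamma_p(n,\kappa)^{2/n}\le\tau(\kappa)=\frac\kappa2+O(\kappa^{-3}).$$

## 4. Nearly orthogonal matrices

No fixed bound $\kappa>1$ keeps $\Gamma_2$ bounded. We now determine how fast $\kappa$ must approach one.

**THEOREM 4.1.** *Let $(\theta,a_*,b_*)$ be $(1,\pi^2/4,2)$ or $(0,\pi^2/2,4)$. Fix $a>0$, and put $\gamma_n=\Gamma_2(n,\exp(a/\ln n),\theta)$. As $n\to\infty$:*

(i) *if $a<a_*$, then $\gamma_n$ is bounded;*

(ii) *if $a=a_*$, then $\gamma_n=\Theta(\ln n)$;*

(iii) *if $a>a_*$, then $\ln\gamma_n\sim b_*n^{1-a_*/a}$.*

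*Proof.* Poisson summation in (1.1) gives

$$\tau(\kappa)=\frac{\sum_{j\in\mathbb Z}Q^{j^2}}{\sum_{j\in\mathbb Z}(-1)^jQ^{j^2}},\qquad Q=\exp\left(-\frac{\pi^2}{4\ln\kappa}\right).$$

Hence $\ln\tau_1\sim4Q$ and $\ln\tau_0\sim8Q^2$ as $\kappa\downarrow1$. For $\kappa=\exp(a/\ln n)$ we obtain

$$\frac n2\ln\tau_\theta(\kappa)\sim b_*n^{1-a_*/a},\qquad\frac1{\kappa-1}\sim\frac{\ln n}a.\tag{4.1}$$

Statements (ii) and (iii) now follow from Theorems 2.6 and 3.1.

For (i), fix $a<a'<a_*$ and apply Lemma 2.5 with $p=2$ and $\kappa'=\exp(a'/\ln n)$. All estimates below are uniform in $M$. By (4.1) for $a'$,

$$1-f(0)=O(n^{-c}),\qquad c=a_*/a'-1>0.$$

We have $E_\kappa=\{\sin\zeta:|\operatorname{Im}\zeta|<\frac12\ln\kappa\}$, and $|\arcsin's|\le2$ for $|s|\le3/4$. Put $C=4/(a'-a)$. For large $n$, it follows that $E_{\kappa'}$ contains the open disk of radius $1/(C\ln n)$ about each $s\in\overline{E_\kappa}$ with $|s|\le1/2$. At these points, the Schwarz–Pick lemma gives

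$$|f'(s)|\le C(\ln n)(1-|f(s)|^2)\le2C(\ln n)|1-f(s)|.$$

Gronwall's inequality on the segment $[0,s]$ yields $|1-f(s)|\le(1-f(0))n^{2C|s|}$.

Let $\delta=\min(1/2,c/(4C))$. On the part of $\overline{E_\kappa}$ where $|s|\le\delta$, we get $|f'(s)|=O(n^{-c/2}\ln n)$. Since $f(0)\to1$, this gives $h(s)=o(1)$ there. On the remaining part, $|h(s)|\le(1+1/f(0))/\delta=O(1)$. Now (2.2) proves (i). □

## 5. Relative perturbation bounds and Newton-type methods

The growth found above is realized by actual perturbations of the LCP.

**COROLLARY 5.1.** *Fix $n$ and $\kappa$. Let $C_*$ be the least constant such that*

$$\frac{\|x(M+\Delta M,q+\Delta q)-x(M,q)\|_2}{\|x(M,q)\|_2}\le C_*\,\epsilon\,\kappa_2(M)+o(\epsilon)\qquad(\epsilon\downarrow0)$$

*for each $M\in\mathcal H_n$ with $\kappa_2(M)\le\kappa$, each $q$ with $(-q)_+\ne0$, and all perturbations as in Lemma 1.1(ii) with $p=2$. Then*

$$\Gamma_2(n,\kappa)\le C_*\le2\Gamma_2(n,\kappa).$$

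*Proof.* The upper bound follows from Lemma 1.1(ii).

For the lower bound, take any such $M$. Choose $J$ and a unit vector $v$ supported on $J$ with $\|(M_{JJ})^{-1}v_J\|_2=\beta_2(M)$. Let $x$ be the indicator of $J$, and put $q=e-x-Mx$. Then $x$ is a strictly complementary solution, and $(-q)_+\ne0$ because $x\ne0$.

Take $\Delta q=0$ and $\Delta M=\epsilon\|M\|_2\,vx^T/\|x\|_2$. For small $\epsilon$, the new solution $y$ also has support $J$, and

$$y_J-x_J=-\epsilon\|M\|_2\|x\|_2\,(M_{JJ})^{-1}v_J+O(\epsilon^2).$$

The relative change is $\epsilon\beta_2(M)\|M\|_2+O(\epsilon^2)$. Hence $C_*\ge\beta_2(M)/\|M^{-1}\|_2$. □

Newton-type methods for $\min(x,Mx+q)=0$ solve linear systems with matrices $I-D+DM$. Following [1], consider

$$K_2(M)=\max_{d\in[0,1]^n}\kappa_2(I-D+DM).$$

For suitably scaled M-matrices, the $\infty$-norm version of this quantity equals $\kappa_\infty(M)$ [1, Section 4]. For H-matrices we have the following.

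**COROLLARY 5.2.** *For fixed $\kappa>1$, as $n\to\infty$,*

$$\sup\{K_2(M):M\in\mathcal H_n,\ \|M\|_2=1,\ \kappa_2(M)\le\kappa\}=\Theta\big(\tau(\kappa)^{n/2}\big).$$

*Proof.* At a vertex $d$, the matrix $I-D+DM$ either equals $M$ or has a row of the identity, so its norm is at least one. Choosing a vertex that attains $\beta_2(M)$ gives $K_2(M)\ge\beta_2(M)$.

For every $d$ we have $\|I-D+DM\|_2\le2$ and

$$(I-D+DM)^{-1}=I+(I-D+DM)^{-1}D(I-M).$$

Thus $K_2(M)\le2+4\beta_2(M)$. Since $1\le\|M^{-1}\|_2\le\kappa$, the result follows from (1.2). □

## 6. Final remark

For M-matrices and symmetric positive definite matrices, the results of [1] show that a small condition number makes the LCP insensitive to its data. For H-matrices with positive diagonals, the comparison matrix in Lemma 1.1(iv) can be replaced by $M$ in the 2-norm, at a cost of order $\tau(\kappa)^{n/2}$. No bound of smaller order is possible in terms of $n$ and $\kappa$ alone.

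For $p\ne2$ we have not found the exact base. Theorem 2.6 bounds it from above for every $\kappa>1$, while the lower bound of Example 3.1 requires $\kappa>6$.
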